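# Sharp operator-norm cost of interpolation for wide rectifier neural ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Esteve, Geshkovski, Pighin and Zuazua showed that the weights of an interpolating neural ODE have time integral at least $\log\Lambda$, where $\Lambda$ is the largest difference quotient of the data. We determine how far this bound can be improved for rectifier activations. The weights are measured in operator norm, the biases are free, the readout is affine and $1$-Lipschitz, and the width is unrestricted.

Consider the datasets with real labels, difference quotients at most $\Lambda\ge1$, and $\delta$-separated inputs in the unit ball of a fixed dimension. For the ReLU, their largest cost of interpolation is
$$(1+o(1))\max_{0\le\alpha<1/2}\cos(\pi\alpha)\,\log(\Lambda\delta^{-\alpha})\qquad\text{as }\Lambda/\delta\to\infty .$$
For binary labels, the known bound therefore improves in the worst case by the factor $1.0467\ldots$, and by no more. If the weights have norm at most one on $[0,T]$, the best root mean square training error that can be guaranteed on all $1$-Lipschitz datasets in that ball is $e^{-(5.599\ldots+o(1))T}$.

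Both constants come from a sharp inequality: for $1<s<3/2$, the map $u\mapsto u_+$ increases the $\dot H^s(\mathbb R)$ seminorm by a factor of at most $1/|\cos\pi s|$.

**Keywords.** Deep learning, neural ODEs, cost of control, lower bounds, fractional Sobolev spaces.

## 1. Introduction

Supervised learning seeks a map which fits given samples $\{\vec x_i,y_i\}_{i=1}^N\subset\mathbb R^n\times\mathbb R$. A residual network builds this map from many small steps, and its continuous-time version [E, 2017, Haber and Ruthotto, 2017] is the neural ODE
$$\begin{cases}\dot{\mathbf x}_i(t)=w(t)\sigma(\mathbf x_i(t))+b(t)&\text{for }t\in(0,T)\\ \mathbf x_i(0)=(\vec x_i,0)\in\mathbb R^d.\end{cases}\tag{1.1}$$
Here $d\ge n$ is the width and $\sigma$ acts on each coordinate. The prediction is $\varphi(\mathbf x_i(T))$ for an affine readout $\varphi$, which we take to be $1$-Lipschitz.

The behavior of this model as $T\to\infty$ is studied in [Esteve et al., 2020]. Their training error estimates depend on the size of the parameters needed to interpolate the data. Their Theorem 5.1 bounds this size from below by comparing two trajectories. For a $1$-Lipschitz $\sigma$, its proof gives
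$$\int_0^T\|w(t)\|\,\mathrm dt\ \ge\ \log\max_{i\ne j}\frac{|y_i-y_j|}{|\vec x_i-\vec x_j|},\tag{1.2}$$
where $\|\cdot\|$ is the operator norm. We call (1.2) the *two-point bound*.

The two-point bound holds at every width. It accounts for the cost of pulling points apart, but not for the cost of making the prediction oscillate. We show that for rectifiers the second cost persists at every width, and we compute the total to leading order.

### 1.1. Our contributions

We state the results here for the ReLU. They are proved for $\sigma(x)=\max\{x,ax\}$ with any $-1\le a<1$. The inputs lie in the unit ball of $\mathbb R^n$ with $n$ fixed, the width is free, and the biases are not charged.

1. In Theorem 3.1 we find the best constant in the inequality $[\sigma(u)]_{\dot H^s}\le C[u]_{\dot H^s}$ on the line, for $1<s<3/2$. It is $1/|\cos\pi s|$.

2. In Theorem 4.1 we consider $\delta$-separated datasets with difference quotients at most $\Lambda\ge1$. Some of them require
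$$\int_0^T\|w(t)\|\,\mathrm dt\ge\max_{0\le\alpha<1/2}\cos(\pi\alpha)\log(\Lambda\delta^{-\alpha})-C.$$
All of them can be interpolated with $1+\varepsilon$ times this maximum, plus a constant independent of $N$, $\Lambda$ and $\delta$. The two-point bound is the term $\alpha=0$.

3. In Theorem 5.1 we impose $\|w(t)\|\le M$ and let $T\to\infty$. The best exponential rate at which the root mean square training error can decay, uniformly over all $1$-Lipschitz datasets, is $5.599\ldots\times M$. This rate is the same for every $n$.

### 1.2. Bibliographical overview

**Cost of interpolation.** The closest earlier result is (1.2). Explicit interpolating controls are built in [Ruiz-Balet and Zuazua, 2023] and [Álvarez-López et al., 2024], with bounds on the numbers of switches and neurons. For narrow feed-forward networks, [Hernández and Zuazua, 2024] bound the norm of the parameters from above and below in terms of the geometry of the data. In [Cheng et al., 2026], the minimal time needed to approximate a diffeomorphism by flows is identified with a geodesic distance.

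**Norm-constrained networks.** Limits on the expressivity of such networks are proved in [Huster et al., 2018, Anil et al., 2019, Neumayer et al., 2023]. On the other hand, [Vardi et al., 2022] show that operator norm bounds alone do not bound the capacity of wide ReLU networks. The preprint [Depth bounds, 2026], on $1$-Lipschitz networks, also uses a quadratic seminorm which adds up over the neurons, and a decomposition along a zero set. That repeated folding produces exponentially many oscillations is known from [Telgarsky, 2016]. Our question is the exact exponent for a flow.

**Truncation in Sobolev spaces.** The boundedness of $u\mapsto|u|$ on $H^s$ for $1<s<3/2$ is due to [Bourdaud and Meyer, 1991] and [Oswald, 1992]. In this range, [Musina and Nazarov, 2019] show that it strictly increases the seminorm of every function that changes sign. To our knowledge, the best constant has not been determined before, nor have the constants in Theorems 4.1 and 5.1.

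**Borrowed tools.** Lemma 3.1 adapts to $s>1$ the fractional Hardy inequalities of [Bogdan and Dyda, 2011] and the inversion argument of [Loss and Sloane, 2010]. Our construction uses the random Fourier features of [Rahimi and Recht, 2007]. Its exponential ansatz comes from the theory of reaction-diffusion fronts [Evans and Souganidis, 1989].

### 1.3. Outline

Section 2 fixes the setting, and Section 3 proves the sharp inequality. Section 4 treats exact interpolation and Section 5 treats large times. Section 6 lists open questions.

**Notation.** We write $\mathbb B$ for the closed unit ball of $\mathbb R^n$ and $|\cdot|$ for Euclidean norms. For a family $v=(v_i)_{i=1}^N$ in a real Hilbert space, $\operatorname{Gram}(v)$ is the matrix $(\langle v_i,v_j\rangle)_{i,j}$. The symbol $\preceq$ denotes the order of quadratic forms. For real functions on $\mathbb R$, with $\hat u(\xi)=\int u(x)e^{-\mathrm i\xi x}\,\mathrm dx$, we set
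$$\langle u,v\rangle_s:=\frac1{2\pi}\int_{\mathbb R}|\xi|^{2s}\hat u(\xi)\hat v(-\xi)\,\mathrm d\xi,\qquad [u]_s^2:=\langle u,u\rangle_s .$$

## 2. A roadmap to the cost of interpolation

**Assumption 1.** *The activation is $\sigma(x)=\max\{x,ax\}$ for a fixed $a\in[-1,1)$. A dataset $\mathcal D$ is a finite set of pairs $(\vec x_i,y_i)\in\mathbb B\times\mathbb R$ with distinct inputs.*

The *ratio* of $\mathcal D$ is the maximum appearing in (1.2). We say that $\mathcal D$ is *$\delta$-separated* if $|\vec x_i-\vec x_j|\ge\delta$ for $i\ne j$.

**Definition 2.1 (Minimal cost).** A *network* consists of a width $d\ge n$, a time $T>0$, parameters $w\in L^1(0,T;\mathbb R^{d\times d})$ and $b\in L^1(0,T;\mathbb R^d)$, and a $1$-Lipschitz affine map $\varphi:\mathbb R^d\to\mathbb R$. Its *outputs* are the numbers $\varphi(\mathbf x_i(T))$, and its *cost* is
$$L(w):=\int_0^T\|w(t)\|\,\mathrm dt .$$
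We denote by $L_*(\mathcal D)$ the infimum of the cost over the networks whose outputs equal the labels.

The time horizon can be changed without changing the outputs. Suppose that a network on $[0,T']$ has cost $L<MT$. Use the new time
$$\tau(t)=\frac1M\int_0^t\Big(\|w(r)\|+\frac{MT-L}{T'}\Big)\,\mathrm dr\tag{2.1}$$
and the parameters $(w,b)/\dot\tau$. This gives a network on $[0,T]$ with the same outputs, whose weights have norm at most $M$. Together with Cauchy–Schwarz, this shows that the infimum of $\int_0^T\|w\|^2$ over interpolating networks on $[0,T]$ is $L_*(\mathcal D)^2/T$.

**Remark 1.** In [Esteve et al., 2020], the bound (1.2) is stated for the Euclidean norm of the entries of $w$, although only the operator norm enters the proof. The entrywise norm is the larger one, so our lower bounds hold for it too. Our upper bounds, and hence our claims of sharpness, concern the operator norm only.

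For $0\le\alpha<1/2$, let $\kappa(\alpha)$ be the unique solution in $[1,\infty)$ of
$$\kappa-\frac a\kappa=\frac{1-a}{\cos\pi\alpha}.\tag{2.2}$$
The function $\kappa$ is continuous and increases from $1$ to $+\infty$. For the ReLU, $\kappa(\alpha)=1/\cos\pi\alpha$.

## 3. Rectifiers in fractional Sobolev spaces

**Theorem 3.1.** *Let $0<\alpha<1/2$ and $s=1+\alpha$. Every real $u\in H^s(\mathbb R)$ satisfies*
$$[\sigma(u)]_s\le\kappa(\alpha)\,[u]_s.\tag{3.1}$$
*The constant is optimal, even among functions for which $u$ and $\sigma(u)$ both lie in $C_c^\infty(\mathbb R)$.*

**Idea of proof.** The constant is determined by the angle between $u_+$ and $u_-$. When they live on opposite half-lines, the cosine of this angle can approach $\sin\pi\alpha$. We must show that additional sign changes do not increase it. An inversion turns an interval and its complement into two half-lines, and a Schur test adds up the intervals without loss.

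### 3.1. Proof of Theorem 3.1

#### 3.1.1. Preliminaries

Set
$$c_s:=-\frac{\Gamma(2s+1)\sin\pi s}{\pi}>0,\qquad h_s:=\frac{\Gamma(s+\frac12)^2}{\pi}.$$
Away from the origin, the inverse Fourier transform of $|\xi|^{2s}$ is $c_s|x|^{-1-2s}$. Hence, for $u,v\in C_c^\infty(\mathbb R)$ with disjoint supports,
$$\langle u,v\rangle_s=c_s\iint\frac{u(x)v(y)}{|x-y|^{1+2s}}\,\mathrm dx\,\mathrm dy.\tag{3.2}$$
Euler's beta integral gives
$$c_s\int_0^\infty\frac{r^{s-1/2}}{(1+r)^{1+2s}}\,\mathrm dr=h_s\sin\pi\alpha.\tag{3.3}$$

We also use the Riemann–Liouville integrals
$$\mathcal R^\gamma u(x):=\frac{x^\gamma}{\Gamma(\gamma)}\int_0^1(1-r)^{\gamma-1}u(rx)\,\mathrm dr\qquad(x>0).$$
Let $u\in C_c^\infty(0,\infty)$, and extend $v:=(\mathcal R^{2-s}u)''$ by zero to $\mathbb R$. Then $\hat v=(\mathrm i\xi)^s\hat u$ and $u=\mathcal R^sv$; see [Samko et al., 1993]. In particular $[u]_s=\|v\|_{L^2}$.

For a bounded interval $I=(x_-,x_+)$ and any $x\in\mathbb R$, put
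$$\rho_I(x):=\frac{|x-x_-|\,|x-x_+|}{x_+-x_-}.$$

**Lemma 3.1.** *For every $u\in C_c^\infty(I)$ and every $x\in I$,*
$$[u]_s^2\ge h_s\int_Iu^2\rho_I^{-2s},\tag{3.4}$$
$$c_s\int_{\mathbb R\setminus I}\frac{\rho_I(y)^{s-1/2}}{|x-y|^{1+2s}}\,\mathrm dy=h_s\sin(\pi\alpha)\,\rho_I(x)^{-s-1/2}.\tag{3.5}$$

*Proof.* First let $u\in C_c^\infty(0,\infty)$, and write $u=\mathcal R^sv$ as above. As in [Hardy et al., 1952], Minkowski's inequality gives
$$\|x^{-s}u\|_{L^2}\le\frac{\|v\|_{L^2}}{\Gamma(s)}\int_0^1(1-r)^{s-1}r^{-1/2}\,\mathrm dr=h_s^{-1/2}[u]_s.\tag{3.6}$$

Next set $\tilde u(X):=X^{2s-1}u(1/X)$ for $X>0$. We claim that $\langle\tilde u,\tilde u\rangle_s=\langle u,u\rangle_s$. For exponents $-1/2<s<0$, formula (3.2) holds without any condition on the supports, and the claim follows from the substitution $x=1/X$, $y=1/Y$. Both sides are holomorphic in $s$ on $\operatorname{Re}s>-1/2$, so the claim holds for our exponent too.

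By translation we may take $I=(0,1/q)$ with $q>0$. Then $\rho_I(1/X)=|X-q|/X^2$. If $u\in C_c^\infty(I)$, then $\tilde u\in C_c^\infty(q,\infty)$, and (3.6) yields
$$[u]_s^2=[\tilde u]_s^2\ge h_s\int_q^\infty\frac{\tilde u(X)^2}{(X-q)^{2s}}\,\mathrm dX=h_s\int_Iu^2\rho_I^{-2s}.$$
The same substitution turns the left side of (3.5) into
$$c_sX^{1+2s}\int_{-\infty}^q\frac{(q-Y)^{s-1/2}}{(X-Y)^{1+2s}}\,\mathrm dY.$$
By (3.3), this equals $h_s\sin(\pi\alpha)X^{1+2s}(X-q)^{-s-1/2}$, which is the right side of (3.5). □

**Lemma 3.2.** *If $f,g\in C_c^\infty(\mathbb R)$ are nonnegative and have disjoint supports, then*
$$\langle f,g\rangle_s\le\sin(\pi\alpha)\,[f]_s[g]_s .$$
*The constant is optimal.*

*Proof.* Cover the two supports by finitely many disjoint bounded open intervals, each meeting only one support. On each such interval $I$, set $\rho:=\rho_I$. The pieces $f\mathbf 1_I$ lie in $C_c^\infty(I)$, and their mutual inner products are nonnegative by (3.2). Thus (3.4) gives
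$$[f]_s^2\ge\sum_I[f\mathbf 1_I]_s^2\ge h_s\int f^2\rho^{-2s},\tag{3.7}$$
and the same holds for $g$.

If $y$ lies in an interval $J\ne I$ of the cover, then
$$\rho(y)\le\operatorname{dist}(y,\partial J)\le\operatorname{dist}(y,I)\le\rho_I(y).$$
Combining this with (3.5) and (3.7), we obtain
$$c_s\iint_{\operatorname{supp}f\times\operatorname{supp}g}f(x)^2\Big(\frac{\rho(y)}{\rho(x)}\Big)^{s-1/2}\frac{\mathrm dx\,\mathrm dy}{|x-y|^{1+2s}}\le\sin(\pi\alpha)\,[f]_s^2 .$$
The symmetric estimate holds for $g(y)^2$, with the reciprocal weight. Cauchy–Schwarz in (3.2) now proves the inequality.

For optimality, fix $\vartheta\in C_c^\infty(\mathbb R)$ with $\vartheta\ge0$ and $\int\vartheta^2=1$. Let
$$f_R(x):=x^{s-1/2}\vartheta(R^{-1}\log x)\mathbf 1_{x>0},\qquad g_R(x):=f_R(-x).$$
Substitute $y=-rx$ in (3.2). By dominated convergence and (3.3),
$$\langle f_R,g_R\rangle_s=R\,(h_s\sin\pi\alpha+o(1))\qquad\text{as }R\to\infty.$$
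On the other hand,
$$\mathcal R^{2-s}f_R(x)=\frac1{\Gamma(2-s)}\int_0^1(1-r)^{1-s}r^{s-1/2}\,x^{3/2}\vartheta\big(R^{-1}\log(rx)\big)\,\mathrm dr.$$
The second derivative in $x$ of $x^{3/2}\vartheta(R^{-1}\log(rx))$ is
$$x^{-1/2}\big(\tfrac34\vartheta+2R^{-1}\vartheta'+R^{-2}\vartheta''\big)\big(R^{-1}\log(rx)\big).$$
Its norm in $L^2(0,\infty)$ is $\sqrt R\,(\frac34+o(1))$, independently of $r$. Minkowski's inequality therefore gives
$$[g_R]_s=[f_R]_s\le\frac{\Gamma(s+\frac12)}{\Gamma(\frac52)}\sqrt R\,\big(\tfrac34+o(1)\big)=\sqrt{Rh_s}\,(1+o(1)).$$
Hence $\langle f_R,g_R\rangle_s/([f_R]_s[g_R]_s)\to\sin\pi\alpha$. □

#### 3.1.2. Conclusion of the proof

Let $\mathcal G$ be the set of functions $u=f-g$ with $f,g$ as in Lemma 3.2. For such $u$ we have $\sigma(u)=f-ag$. Write $\kappa=\kappa(\alpha)$. Equation (2.2) implies
$$(\kappa^2-1)(\kappa^2-a^2)=(\kappa^2-a)^2-(1-a)^2\kappa^2=(\kappa^2-a)^2\sin^2\pi\alpha .$$
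By Lemma 3.2,
$$\begin{aligned}\kappa^2[u]_s^2-[\sigma(u)]_s^2&=(\kappa^2-1)[f]_s^2+(\kappa^2-a^2)[g]_s^2-2(\kappa^2-a)\langle f,g\rangle_s\\&\ge\Big(\sqrt{\kappa^2-1}\,[f]_s-\sqrt{\kappa^2-a^2}\,[g]_s\Big)^2 .\end{aligned}$$
This proves (3.1) on $\mathcal G$. For $u_R=\sqrt{\kappa^2-a^2}\,f_R-\sqrt{\kappa^2-1}\,g_R$, the left side is $o([f_R]_s^2)$. Since $\sin\pi\alpha<1$, the seminorms $[u_R]_s$ and $[f_R]_s$ are comparable. The constant is therefore optimal.

It remains to show that $\mathcal G$ is dense in $H^s(\mathbb R)$. Indeed, $\sigma$ is continuous on $L^2$, so Fatou's lemma then extends (3.1) to $H^s(\mathbb R)$.

Let $u\in C_c^\infty$, and take a nonnegative $\zeta\in C_c^\infty$ equal to $1$ near $\operatorname{supp}u$. By Sard's theorem, there are arbitrarily small $\eta>0$ such that $-\eta$ is a regular value of $u$. For $v=u+\eta\zeta$, the set $\{v<0\}$ then has finitely many boundary points, and $v$ vanishes at each of them.

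At each such point $x_0$, subtract $v(x)\zeta_0((x-x_0)/r)$, where $0\le\zeta_0\le1$ is a smooth cutoff equal to $1$ near $0$. For small $r$ the result lies in $\mathcal G$. Each subtracted piece has the form $r\phi_r((x-x_0)/r)$, where the $\phi_r$ have a fixed support and are bounded in $C^2$. Its $H^s$ norm is thus $O(r^{3/2-s})$, which tends to zero. □

## 4. The zero training error regime

For $\Lambda\ge1$ and $0<\delta\le1/2$, define
$$\Phi(\Lambda,\delta):=\max_{0\le\alpha<1/2}\frac{\log\Lambda+\alpha\log(1/\delta)}{\kappa(\alpha)}.$$
The choices $\alpha=0$ and $\alpha=1/4$ show that
$$\log\Lambda\le\Phi(\Lambda,\delta),\qquad\log(1/\delta)\le4\kappa(\tfrac14)\,\Phi(\Lambda,\delta).\tag{4.1}$$

**Theorem 4.1.** *There is an absolute constant $C_0$, and for each $\varepsilon>0$ a constant $C=C(a,n,\varepsilon)$, such that for all $\Lambda\ge1$ and $0<\delta\le1/2$,*
$$\Phi(\Lambda,\delta)-C_0\ \le\ \sup_{\mathcal D}L_*(\mathcal D)\ \le\ (1+\varepsilon)\Phi(\Lambda,\delta)+C.$$
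*The supremum is over the $\delta$-separated datasets of ratio at most $\Lambda$. The lower bound holds for the dataset*
$$\vec x_i=i\delta e_1,\qquad y_i=(-1)^i\Lambda\delta/2,\qquad0\le i\le\lfloor1/\delta\rfloor.\tag{4.2}$$

Taking $\Lambda=2/\delta$ gives the following.

**Corollary 4.1.** *As $\delta\to0$, the supremum of $L_*$ over the $\delta$-separated datasets with labels $\pm1$ is $(\gamma_a+o(1))\log(1/\delta)$, where*
$$\gamma_a:=\max_{0\le\alpha<1/2}\frac{1+\alpha}{\kappa(\alpha)}.$$

**Discussion.** For the ReLU, $\gamma_0=\max_\alpha(1+\alpha)\cos\pi\alpha=1.0467\ldots$, whereas the two-point bound gives at most $\log(2/\delta)$. More generally, $\gamma_a>1$ whenever $|a|<1$, because then $\kappa(\alpha)=1+O(\alpha^2)$. As $a\to1$ we have $\gamma_a\to3/2$.

For the absolute value, $\kappa(\alpha)=(1+\sin\pi\alpha)/\cos\pi\alpha\ge1+\alpha$, so $\gamma_{-1}=1$. It is the only activation in our family for which the two-point bound is asymptotically exact in worst-case classification.

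The difference is larger in regression. When $\Lambda=1$, the two-point bound says nothing, while the worst-case cost for the ReLU is $(0.1786\ldots+o(1))\log(1/\delta)$.

**Idea of proof.** By Theorem 3.1, the $\dot H^{1+\alpha}$ seminorm of the state, seen as a function of the input, grows at rate at most $\kappa(\alpha)\|w\|$. This gives the lower bound.

For the upper bound, each neuron carries a periodic function of the input. Its shape and frequency are fixed, and only its amplitude varies. Suppose that near some frequency the amplitudes decay like the power $-(1+\alpha)$ of the frequency. If the shape there nearly attains equality in (3.1), the activation multiplies the spectral density by almost $\kappa(\alpha)^2$. Weights of norm one can then make the amplitudes grow at almost the rate $\kappa(\alpha)$. Joining these regimes for all $\alpha$ produces a front which moves toward high frequencies at the optimal speed.

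### 4.1. Proof of the lower bound

The following estimate plays for second differences the role that (1.2) plays for first differences.

**Proposition 4.1.** *Let $0<\delta\le1/2$ and $m=\lfloor1/\delta\rfloor$. Let $o_0,\dots,o_m$ be the outputs of a network on the inputs $i\delta e_1$. There is an absolute constant $C_1\ge1$ such that, for all $0\le\alpha<1/2$,*
$$\Big(\delta\sum_{i=1}^{m-1}|o_{i+1}-2o_i+o_{i-1}|^2\Big)^{1/2}\le C_1\,\delta^{1+\alpha}e^{\kappa(\alpha)L(w)}.\tag{4.3}$$

*Proof.* By continuity we may assume $\alpha>0$. Put $s=1+\alpha$ and $\kappa=\kappa(\alpha)$.

Consider the continuous maps $z:\mathbb R\to\mathbb R^d$ which equal a constant $c$ outside $[-1,2]$. For these, set $[z]_s^2:=\sum_k[z_k-c_k]_s^2$. We claim that
$$[wz+b]_s\le\|w\|\,[z]_s,\qquad[\sigma(z)]_s\le\kappa\,[z]_s.\tag{4.4}$$
The first inequality is clear from the Fourier transform. For the second it suffices to treat $d=1$, with $z=c+f$ and $f\in H^s$. Let $\zeta_R=\zeta(\cdot/R)$, where $\zeta\in C_c^\infty$ is nonnegative and equals $1$ on $[-2,2]$. For $R\ge1$,
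$$\sigma(c\zeta_R+f)=\sigma(c)\zeta_R+\big(\sigma(z)-\sigma(c)\big).$$
Apply Theorem 3.1 to $c\zeta_R+f$ and let $R\to\infty$. Since $[\zeta_R]_s=R^{1/2-s}[\zeta]_s\to0$, this proves (4.4).

Fix a smooth $z^0:\mathbb R\to\mathbb Re_1$, supported in $[-1,2]$, with $z^0(r)=re_1$ on $[0,1]$. Let $z(t,r)$ solve the equation in (1.1) from the initial state $z^0(r)$. It is the uniform limit of the Picard iterates
$$z^{k+1}(t,\cdot)=z^0+\int_0^t\big(w(\tau)\sigma(z^k(\tau,\cdot))+b(\tau)\big)\,\mathrm d\tau .$$
By (4.4), Minkowski's inequality and induction,
$$[z^k(t,\cdot)]_s\le[z^0]_s\exp\Big(\kappa\int_0^t\|w\|\Big).$$
By Fatou's lemma, the function $F(r):=\varphi(z(T,r))$ satisfies $[F]_s\le[z^0]_s\,e^{\kappa L(w)}$.

Finally,
$$o_{i+1}-2o_i+o_{i-1}=\int_{(i-1)\delta}^{i\delta}\big(F'(r+\delta)-F'(r)\big)\,\mathrm dr.$$
By Cauchy–Schwarz, the left side of (4.3) is at most $\delta\|F'(\cdot+\delta)-F'\|_{L^2}$. Since $|e^{\mathrm i\delta\xi}-1|\le2|\delta\xi|^\alpha$, this is at most $2\delta^{1+\alpha}[F]_s$. The seminorm $[z^0]_s$ is bounded uniformly in $s\in[1,3/2]$, which completes the proof. □

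Now consider the dataset (4.2). Its second differences have modulus $2\Lambda\delta$, and $\delta(m-1)\ge1/3$. So the left side of (4.3) is at least $\Lambda\delta$ when $o_i=y_i$. If the outputs have root mean square error $E$, that side changes by at most $4\sqrt{\delta(m+1)}\,E\le5E$. With $C_0:=\log(2C_1)$, and using $\kappa\ge1$, we obtain
$$E\le\frac{\Lambda\delta}{10}\quad\Longrightarrow\quad L(w)\ge\Phi(\Lambda,\delta)-C_0.\tag{4.5}$$
This contains the lower bound of Theorem 4.1. □

**Remark 2.** Only (4.4) was used about the dynamics. The lower bound therefore also holds for $\dot{\mathbf x}=\sigma(w\mathbf x+b)$. It holds as well for $\dot{\mathbf x}=w_2\sigma(w_1\mathbf x+b_1)+b_2$, with bounded parameters and cost $\int\|w_1\|\|w_2\|$. This last architecture contains (1.1), so all of Theorem 4.1 holds for it.

### 4.2. Proof of the upper bound

Fix distinct inputs $\vec x_1,\dots,\vec x_N\in\mathbb B$. The constants in our cost estimates will not depend on these inputs or on $N$.

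#### 4.2.1. Preliminaries

We say that a family $(v_i)_{i=1}^N$ in a real Hilbert space is *available at cost $L$* if
$$v_i=\Theta\,\mathbf x_i(T)+c\qquad\text{for all }i,$$
for some network of cost at most $L$, some linear map with $\|\Theta\|\le1$, and some vector $c$. The inputs are available at cost zero. Our goal is to make the labels available.

We use a classical quadrature fact. The mean of an integrable random vector in finite dimension lies in the convex hull of its values. Hence a finite measure can be replaced by a finitely supported one without changing a given finite list of integrals.

**Lemma 4.1.** *Let $v$ be available at cost $L$.*

1. *Let $\lambda\ge1$. If $v'$ is the image of $v$ under a $\lambda$-Lipschitz affine map, then $v'$ is available at cost $L+\log\lambda$. This is the case when $\operatorname{Gram}(v')\preceq\lambda^2\operatorname{Gram}(v)$.*
2. *If $v_i\in\mathbb R^{d'}$, some network of cost at most $L+1$ has a block of coordinates whose final values are the $v_i$.*
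3. *If $v_i\in L^2(\nu)$ for a finite measure $\nu$, the pointwise absolute values $|v_i|$ are available at cost $L+C(a)$.*

*Proof.* Using only the bias, we can translate all the states into the positive orthant at no cost. There $\sigma$ is the identity. Running $w=\mathrm{Id}$ and $b=0$ for a time $\log\lambda$ multiplies the states by $\lambda$, which proves (1).

For (2), add $d'$ coordinates $\eta$ which have stayed at zero so far. Translate the old coordinates $\mathbf x$ into the positive orthant and keep them fixed. Then run $\dot\eta=\Theta\sigma(\mathbf x)+c'$ for a unit time, with a suitable $c'$.

For (3), choose atoms $\omega_r$ and masses $\nu_r$ which reproduce $\operatorname{Gram}(v)$ and $\operatorname{Gram}(\sigma(v))$. Set $\tilde v_i=(\sqrt{\nu_r}\,v_i(\omega_r))_r$. By homogeneity, $\tilde v$ and $\sigma(\tilde v)$ have these two Gram matrices. Write $\tilde v$ into a block using (1) and (2), and run $\dot\eta=\sigma(\tilde v_i)$ in a new block for a unit time. Thus $\sigma(v)$ is available at cost $L+2$. Apply this to $(v,-v)/\sqrt2$, and use $\sigma(r)+\sigma(-r)=(1-a)|r|$. □

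Next we choose the shapes of the neurons. Put $\kappa_0:=1+8\kappa(\frac14)$, and define a continuous function on $[-1,3]$ by
$$\bar\kappa(p):=\begin{cases}1&\text{if }p\le1,\\ \min\{\kappa(p-1),\kappa_0\}&\text{if }1<p<3/2,\\ \kappa_0&\text{if }p\ge3/2.\end{cases}$$
For a $2\pi$-periodic function $f$ with Fourier coefficients $\hat f(m)$, and an integer $m_0$, write
$$Q_p(f):=\sum_{0<|m|\le m_0}|m|^{2p}|\hat f(m)|^2.$$

**Lemma 4.2.** *Let $\varepsilon>0$. There exist an integer $m_0$, nonconstant real trigonometric polynomials $f_1,\dots,f_J$ of degree at most $m_0$, and smooth functions $\chi_1,\dots,\chi_J\ge0$ on $[-1,3]$ without a common zero, such that*
$$\bar\kappa(p)^2\sum_j\chi_j(p)^2Q_p(f_j)\le(1+\varepsilon)^2\sum_j\chi_j(p)^2Q_p(\sigma(f_j))\qquad\text{for all }p\in[-1,3].\tag{4.6}$$

*Proof.* For each $p$, we first find $f$ and $m_0\ge\deg f$ such that
$$\bar\kappa(p)^2Q_p(f)<(1+\varepsilon)^2Q_p(\sigma(f)).$$

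If $p\le1$, take $f=2+\cos$, so that $\sigma(f)=f$.

If $p\ge3/2$, take $f=\cos$. For even $m\ne0$, the coefficient of $\sigma(f)$ has modulus $\frac{1-a}{\pi(m^2-1)}$. Hence $Q_p(\sigma(f))\to\infty$ as $m_0\to\infty$.

If $1<p<3/2$, Theorem 3.1 provides $u$ with $u,\sigma(u)\in C_c^\infty$ and $\bar\kappa(p)[u]_p<(1+\varepsilon)[\sigma(u)]_p$. Periodize $u(\cdot/r)$ for small $r$. Up to a common factor, the two sums with $m_0=\infty$ are Riemann sums for $[u]_p^2$ and $[\sigma(u)]_p^2$, so they satisfy the strict inequality. Now replace the periodic function by a long partial Fourier sum $f$. These partial sums converge uniformly, so the inequality persists by Fatou's lemma. Finally take $m_0$ large.

The strict inequality holds on a neighborhood of $p$, and it remains true when $m_0$ increases. We conclude by compactness, taking for $(\chi_j)$ a subordinate partition of unity. □

#### 4.2.2. A front in frequency

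Let $\omega$ be uniform on $\mathbb B$. For $\lambda\ge0$, define the $N\times N$ matrix
$$\mathsf K(\lambda)_{ik}:=\mathbb E\cos\big(\lambda\langle\omega,\vec x_i-\vec x_k\rangle\big).$$
Its quadratic form at $c\in\mathbb R^N$ is the average of $|\sum_ic_ie^{\mathrm i\langle\xi,\vec x_i\rangle}|^2$ over $\xi\in\lambda\mathbb B$. Since the inputs are distinct, it is positive definite for $\lambda>0$.

**Proposition 4.2.** *Let $\varepsilon>0$, $\Lambda\ge1$ and $0<\delta\le1/2$. Every family whose Gram matrix is at most*
$$\Lambda^2\int_0^{\log(1/\delta)}e^{-2\ell}\,\mathsf K(e^\ell)\,\mathrm d\ell\tag{4.7}$$
*is available at cost $(1+3\varepsilon)\Phi(\Lambda,\delta)+C(a,\varepsilon)$.*

*Proof.* Write $\Phi=\Phi(\Lambda,\delta)$ and $B=\log(1/\delta)$, and fix the objects of Lemma 4.2. The variable $\ell$ stands for the logarithm of a frequency.

**Part 1: the amplitudes.** For $p\in[-1,3]$, let
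$$g(p):=\frac{\log\Lambda+(p-1)_+B}{\Phi}.$$
This function is convex. By (4.1) and the definition of $\Phi$, it is $\kappa_0$-Lipschitz and $0\le g\le\bar\kappa$. For a large constant $R$, and for $t\in[0,\Phi]$ and $\ell\in\mathbb R$, set
$$U(t,\ell):=\min_{p\in[-1,3]}\big\{t\,g(p)+Rp^2-p\ell\big\}.$$
By strong convexity, the minimizer $p(t,\ell)$ is unique and
$$|p(t,\ell)-p(t',\ell')|\le\frac{\kappa_0|t-t'|+|\ell-\ell'|}{2R}.\tag{4.8}$$
The envelope theorem gives $\partial_tU=g(p)$ and $\partial_\ell U=-p$. Testing with $p=-1$ and $p=3$ gives
$$e^{U(t,\ell)}\le e^{\kappa_0t+9R}\min\{e^\ell,e^{-3\ell}\}.\tag{4.9}$$
For $0\le\ell\le B$ we have $(p-1)_+B\ge(p-1)\ell$ for every $p$, and hence
$$e^{U(\Phi,\ell)}\ge\Lambda e^{-\ell}.\tag{4.10}$$

With $p=p(t,\ell)$, define
$$A_j(t,\ell):=\chi_j(p)e^{U(t,\ell)},\qquad\bar A_j(t,\ell):=\Big(\chi_j(p)\bar\kappa(p)+\frac{\kappa_0\|\chi_j'\|_\infty}{R}\Big)e^{U(t,\ell)}.$$
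Both are continuous and nonnegative. Moreover $A_j$ is Lipschitz in $t$, with $|\partial_tA_j|\le\bar A_j$.

By (4.8) and $\partial_\ell U=-p$, for $1\le|m|\le m_0$ we have
$$\begin{aligned}A_j(t,\ell-\log|m|)&=e^{U(t,\ell)}\big(|m|^p\chi_j(p)+o(1)\big),\\ \bar A_j(t,\ell-\log|m|)&=e^{U(t,\ell)}\big(|m|^p\chi_j(p)\bar\kappa(p)+o(1)\big).\end{aligned}\tag{4.11}$$
Here $o(1)\to0$ as $R\to\infty$, uniformly in $t$, $\ell$, $\Lambda$ and $\delta$.

**Part 2: three Gram matrices.** Let $\theta$ be uniform on $[0,2\pi]$ and independent of $\omega$. For a continuous $2\pi$-periodic $f$, the random variables $f(e^\ell\langle\omega,\vec x_i\rangle+\theta)$ have Gram matrix
$$\mathsf K_f(\ell)=\sum_{m\in\mathbb Z}|\hat f(m)|^2\,\mathsf K(|m|e^\ell).$$
Put $f_j^\circ:=f_j-\hat f_j(0)$ and
$$\mathsf G(t):=\sum_j\int_{\mathbb R}A_j^2\,\mathsf K_{f_j^\circ}\,\mathrm d\ell,\qquad\mathsf V(t):=\sum_j\int_{\mathbb R}\bar A_j^2\,\mathsf K_{f_j^\circ}\,\mathrm d\ell,\qquad\mathsf S(t):=\sum_j\int_{\mathbb R}A_j^2\,\mathsf K_{\sigma(f_j)}\,\mathrm d\ell .$$
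They will describe the states, the velocities and the activations, respectively.

In $\mathsf S$, discard the modes $m=0$ and $|m|>m_0$. In each remaining term of the three matrices, shift $\ell$ by $\log|m|$. By (4.11),
$$\begin{aligned}\mathsf G&=\int e^{2U}\Big(\sum_j\chi_j(p)^2Q_p(f_j)+o(1)\Big)\mathsf K(e^\ell)\,\mathrm d\ell,\\ \mathsf V&=\int e^{2U}\Big(\bar\kappa(p)^2\sum_j\chi_j(p)^2Q_p(f_j)+o(1)\Big)\mathsf K(e^\ell)\,\mathrm d\ell,\\ \mathsf S&\succeq\int e^{2U}\Big(\sum_j\chi_j(p)^2Q_p(\sigma(f_j))+o(1)\Big)\mathsf K(e^\ell)\,\mathrm d\ell .\end{aligned}$$
The error terms are scalars which do not depend on the inputs. The sum $\sum_j\chi_j(p)^2Q_p(f_j)$ is bounded below by a positive constant. By (4.6), we can therefore fix $R=R(a,\varepsilon)$ and $c=c(a,\varepsilon)>0$ such that, on $[0,\Phi]$,
$$0\prec\mathsf V(t)\preceq(1+2\varepsilon)^2\,\mathsf S(t),\qquad\mathsf G(t)\succeq c\int e^{2U(t,\ell)}\mathsf K(e^\ell)\,\mathrm d\ell.\tag{4.12}$$

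**Part 3: a trajectory of finite width.** The integrands defining $\mathsf G,\mathsf V,\mathsf S$ are continuous in $(t,\ell)$, and they decay exponentially in $|\ell|$ by (4.9). These matrices are thus limits, uniformly in $t\in[0,\Phi]$, of finite Riemann sums $\tilde{\mathsf G},\tilde{\mathsf V},\tilde{\mathsf S}$ on a common grid in $\ell$. The limits are positive definite and continuous in $t$. So we can choose the grid such that, on $[0,\Phi]$,
$$\tfrac12\mathsf G\preceq\tilde{\mathsf G}\preceq2\mathsf G,\qquad0\prec\tilde{\mathsf V}\preceq(1+3\varepsilon)^2\tilde{\mathsf S}.$$
For each $j$ and each grid point $\ell$, replace the law of $(\omega,\theta)$ by a finitely supported law which preserves $\mathsf K_{f_j^\circ}(\ell)$ and $\mathsf K_{\sigma(f_j)}(\ell)$.

We now have finitely many indices $r=(j,\ell,\omega,\theta)$, with masses $\nu_r$ which do not depend on $t$. Define vectors $z_i(t)$ by
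$$z_i(t)_r:=\sqrt{\nu_r}\,A_j(t,\ell)\,f_j\big(e^\ell\langle\omega,\vec x_i\rangle+\theta\big),$$
and define $z_i^\circ(t)$ likewise with $f_j^\circ$ in place of $f_j$. The difference $\bar z:=z_i-z_i^\circ$ does not depend on $i$. Since $\sigma$ is positively homogeneous,
$$\operatorname{Gram}(z^\circ)=\tilde{\mathsf G},\qquad\operatorname{Gram}(\dot z^\circ)\preceq\tilde{\mathsf V},\qquad\operatorname{Gram}(\sigma(z))=\tilde{\mathsf S}.$$
Let $Z$ and $Z^\circ$ be the matrices with columns $z_i$ and $z_i^\circ$, and set
$$w(t):=\dot Z^\circ(t)\,\tilde{\mathsf S}(t)^{-1}\sigma(Z(t))^\top,\qquad b(t):=\dot{\bar z}(t).$$
Then $\dot z_i=w\sigma(z_i)+b$ and $\|w(t)\|\le1+3\varepsilon$. By (4.10) and (4.12), $\operatorname{Gram}(z^\circ(\Phi))$ is at least $c/2$ times the matrix (4.7).

**Part 4: the initial state.** By Lemma 4.1, it remains to show that some family with Gram matrix $\mathsf G(0)$ is available at cost $C(a,\varepsilon)$. We can then write $z(0)$ into a block and run the dynamics of Part 3 in that block.

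By Lemma 4.1, the functions $(\omega,\tau)\mapsto|\langle\omega,\vec x_i\rangle-\tau|$, as elements of $L^2(\mathbb B\times[-1,2])$ with normalized measure, are available at cost $C(a)$.

Every $\phi\in C^2([-1,1])$ can be written as
$$\phi(r)=\phi(0)+\int_{-1}^2k(\tau)\big(|r-\tau|-|\tau|\big)\,\mathrm d\tau,\qquad|k|\le\|\phi'\|_\infty+\|\phi''\|_\infty .$$
Indeed, take $k=\phi''/2$ on $[-1,1]$ and $k=-(\phi'(1)+\phi'(-1))/2$ on $(1,2]$.

Apply this to $\phi(r)=A_j(0,\ell)f_j^\circ(e^\ell r+\theta)$ at $r=\langle\omega,\vec x_i\rangle$. By (4.9), both $|\phi(0)|$ and $|k|$ are at most $C(a,\varepsilon)e^{-|\ell|}$. The kernel $k$ is therefore square integrable in $(j,\ell,\theta,\tau)$, and it does not depend on $\omega$. Integrating against it for each fixed $\omega$ gives a $C(a,\varepsilon)$-Lipschitz affine map. This map sends the available functions to the family
$$A_j(0,\ell)\,f_j^\circ\big(e^\ell\langle\omega,\vec x_i\rangle+\theta\big),$$
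whose Gram matrix is $\mathsf G(0)$. □

#### 4.2.3. From frequencies to labels

The next proposition contains the upper bound of Theorem 4.1.

**Proposition 4.3.** *Let $\varepsilon>0$, $\Lambda\ge1$ and $0<\delta\le1/2$, and let $\mathcal D$ have ratio at most $\Lambda$. Some network of cost at most $(1+\varepsilon)\Phi(\Lambda,\delta)+C(a,n,\varepsilon)$ has all its outputs within $C(n)\Lambda\delta$ of the labels. If $\mathcal D$ is $\delta$-separated, the outputs can be made equal to the labels.*

*Proof.* For a function $\phi$ on $\mathbb R^n$, write $\phi_k(x):=2^{kn}\phi(2^kx)$. Fix a real Schwartz function $\psi$ with $\|\psi\|_{L^2}=1$ and $\operatorname{supp}\hat\psi\subset\mathbb B$, and let $\varrho:=\psi^2$. Choose $C_2\ge1$ such that $\int_{|x|>C_2/2}\varrho\le1/4$. Let $k_0$ be the least integer with $2^{k_0}\delta\ge C_2$.

**Part 1: decomposition of the labels.** We may subtract a constant from the labels. They then extend to a $\Lambda$-Lipschitz function $Y$ on $\mathbb R^n$ with $|Y|\le2\Lambda$.

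Choose a real Schwartz function $\chi$ with $\int\chi=1$, such that $\hat\chi$ is supported in a small ball about $0$ on which $\hat\varrho\ne0$. Dividing Fourier transforms, we find real Schwartz functions $\eta^0$ and $\eta$ with
$$\chi=\varrho*\eta^0,\qquad\chi-\chi_{-1}=\varrho*\eta,\qquad\int\eta=0.$$
Set $F^0:=\eta^0*Y$, and $F^k:=\eta_k*Y$ for $k\ge1$. Then
$$\chi_{k_0}*Y=\sum_{k=0}^{k_0}\varrho_k*F^k,\qquad\|F^k\|_\infty\le C\Lambda2^{-k},\qquad\|Y-\chi_{k_0}*Y\|_\infty\le C\Lambda2^{-k_0}.$$

If $\mathcal D$ is $\delta$-separated, the open balls $B_j$ of radius $\delta/2$ about the inputs are disjoint. The nonnegative matrix $\big((\varrho_{k_0}*\mathbf 1_{B_j})(\vec x_i)\big)_{i,j}$ has diagonal entries at least $3/4$ and off-diagonal row sums at most $1/4$. Its inverse has norm at most $2$ on $\ell^\infty$. We can thus remove the error at every input by adding to $F^{k_0}$ a function $\sum_jc_j\mathbf 1_{B_j}$ with $|c_j|\le C\Lambda2^{-k_0}$.

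In both cases, it suffices to make available the numbers
$$o_i:=\sum_{k=0}^{k_0}(\varrho_k*F^k)(\vec x_i),\qquad\text{where }\|F^k\|_\infty\le\lambda_k:=C(n)\Lambda2^{-k}.$$

**Part 2: synthesis.** Let $\psi_{k,i}(x):=2^{kn/2}\psi(2^k(\vec x_i-x))$. By Plancherel's theorem,
$$\operatorname{Gram}\big((\psi_{k,i})_i\big)\preceq C(n)\,\mathsf K(e^\ell)\qquad\text{whenever }2^k\le e^\ell\le2^{k+1}.$$
Consider the vectors $v_i:=(\lambda_k\psi_{k,i})_{k=0}^{k_0}\in L^2(\mathbb R^n)^{k_0+1}$. Their Gram matrix is at most $C(n)$ times (4.7), with $2^{-k_0-1}$ in place of $\delta$. This change of $\delta$ increases $\Phi$ by at most $\frac12\log(4C_2)$. Hence $v$ is available at cost $(1+3\varepsilon)\Phi(\Lambda,\delta)+C$.

We now apply Lemma 4.1 to all the components at once.

- Multiply the $k$-th component by the function $\sqrt{(1+F^k/\lambda_k)/2}$, which takes values in $[0,1]$. The norm of this component becomes $\lambda_kr_{k,i}$, where
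$$r_{k,i}^2=\frac12+\frac{(\varrho_k*F^k)(\vec x_i)}{2\lambda_k}\le1 .$$
- Embed the span of the $k$-th components isometrically into a space of centered Gaussian variables. Take absolute values, take expectations, and multiply by $\sqrt{\pi/2}$. This yields the numbers $\lambda_kr_{k,i}$.
- Form $\lambda_k(r_{k,i}-\tau)$, with $\tau$ uniform on $[-1,1]$. Taking absolute values and expectations yields
$$\tfrac12\lambda_k(r_{k,i}^2+1)=\tfrac14(\varrho_k*F^k)(\vec x_i)+\tfrac34\lambda_k.$$
- Sum over $k$, multiply by $4$, and subtract a constant. This yields $o_i$.

The first three operations cost at most $C(a)$. The last costs $\log(4\sqrt{k_0+1})$, which is at most $\varepsilon\Phi(\Lambda,\delta)+C$ by (4.1). Replacing $\varepsilon$ by $\varepsilon/4$ completes the proof of the proposition, and of Theorem 4.1. □

## 5. Asymptotics with bounded weights

Fix $0<\beta\le1$. We call a dataset *$\beta$-Hölder* if $|y_i-y_j|\le|\vec x_i-\vec x_j|^\beta$ for all $i,j$. For $M,T>0$, set
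$$\mathcal E_\beta(M,T):=\sup_{\mathcal D}\ \inf\Big(\frac1N\sum_{i=1}^N|\varphi(\mathbf x_i(T))-y_i|^2\Big)^{1/2}.$$
The supremum is over the $\beta$-Hölder datasets of any size. The infimum is over the networks on $[0,T]$, of any width, with $\|w(t)\|\le M$ almost everywhere.

**Theorem 5.1.** *Let*
$$\mu:=\beta\,\Big(\max_{0\le\alpha<1/2}\frac{1-\beta+\alpha}{\kappa(\alpha)}\Big)^{-1}.$$
*For every $\varepsilon>0$ there are constants $c=c(a,\beta)>0$ and $C=C(a,\beta,n,\varepsilon)$ such that, for all $M,T>0$,*
$$c\,e^{-\mu MT}\le\mathcal E_\beta(M,T)\le C\,e^{-\mu MT/(1+\varepsilon)}.$$
*For the ReLU and $\beta=1$, we have $\mu=\min_{0<\alpha<1/2}\frac1{\alpha\cos\pi\alpha}=5.599\ldots$*

**Discussion.** Corollary 4.1 of [Esteve et al., 2020] gives exponential decay for the minimizers of a tracking functional, under a controllability assumption and with constants that depend on the dataset. Theorem 5.1 identifies the limit of any estimate that is uniform in the dataset. No training procedure whose weights are bounded by $M$ can have a uniform rate larger than $\mu M$. Every smaller rate is achieved by suitable weights, although we do not claim that a given training functional selects them.

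### 5.1. Proof of Theorem 5.1

For $0<\delta\le1/2$, put $\Lambda=\delta^{\beta-1}$. Then
$$\Phi(\Lambda,\delta)=\mu^{-1}\log(\delta^{-\beta}).$$

For this $\Lambda$, the dataset (4.2) is $\beta$-Hölder. Choose $\delta$ such that $\delta^\beta=2^{-\beta}e^{-\mu(MT+C_0)}$. Then $\Phi(\Lambda,\delta)-C_0>MT$. By (4.5), every admissible network has error larger than $\delta^\beta/10$ on this dataset. This proves the lower bound.

For the upper bound, let $\mathcal D$ be $\beta$-Hölder and set
$$y_i':=\min_j\big(y_j+\Lambda|\vec x_i-\vec x_j|\big).$$
The new dataset has ratio at most $\Lambda$. Since $r^\beta-\Lambda r\le\delta^\beta$ for all $r\ge0$, we have $0\le y_i-y_i'\le\delta^\beta$. Proposition 4.3 therefore gives a network whose error is at most $C\delta^\beta$ and whose cost is at most
$$(1+\varepsilon)\mu^{-1}\log(\delta^{-\beta})+C.$$
When $MT$ is large, choose $\delta$ such that this bound equals $MT-1$, and change time by (2.1). When $MT$ is bounded, use a constant prediction, whose error is at most $2$. □

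## 6. Concluding remarks and outlook

For rectifiers, the two-point bound of [Esteve et al., 2020] is the first of a family of obstructions, one for each Sobolev exponent in $[1,3/2)$. In operator norm and at unrestricted width, this family determines the worst-case cost of interpolation to leading order. It also determines the best uniform rate of decay of the training error on Hölder data.

### 6.1. Outlook

1. **Lower-order terms.** The two bounds in Theorem 4.1 differ by $o(\Phi)$ as $\Phi\to\infty$. We do not know the size of the true correction.
2. **Width and biases.** Our networks have finite width, but we estimate neither the width nor the biases. It would be useful to know the smallest width at which the constants $\gamma_a$ and $\mu$ can be approached.
3. **The activation outside the affine map.** For $\dot{\mathbf x}=\sigma(w\mathbf x+b)$, we prove only the lower bound.
4. **High dimension.** The additive constant in Theorem 4.1 depends on $n$. Our results do not cover dimensions that grow with $1/\delta$.

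## References

[Álvarez-López et al., 2024] Álvarez-López, A., Hadj Slimane, A., and Zuazua, E. (2024). Interplay between depth and width for interpolation in neural ODEs. arXiv:2401.09902.

[Anil et al., 2019] Anil, C., Lucas, J., and Grosse, R. (2019). Sorting out Lipschitz function approximation. In *International Conference on Machine Learning*.

[Bogdan and Dyda, 2011] Bogdan, K. and Dyda, B. (2011). The best constant in a fractional Hardy inequality. *Mathematische Nachrichten*, 284:629–638.

[Bourdaud and Meyer, 1991] Bourdaud, G. and Meyer, Y. (1991). Fonctions qui opèrent sur les espaces de Sobolev. *Journal of Functional Analysis*, 97:351–360.

[Cheng et al., 2026] Cheng, J., Li, Q., Lin, T., and Shen, Z. (2026). Deep learning and the rate of approximation by flows. arXiv:2603.15363.

[Depth bounds, 2026] Depth bounds for 1-Lipschitz neural networks. Preprint, arXiv:2612.49038.

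[E, 2017] E, W. (2017). A proposal on machine learning via dynamical systems. *Communications in Mathematics and Statistics*, 5:1–11.

[Esteve et al., 2020] Esteve, C., Geshkovski, B., Pighin, D., and Zuazua, E. (2020). Large-time asymptotics in deep learning. arXiv:2008.02491. Numbering refers to the version of August 6, 2020.

[Evans and Souganidis, 1989] Evans, L. C. and Souganidis, P. E. (1989). A PDE approach to geometric optics for certain semilinear parabolic equations. *Indiana University Mathematics Journal*, 38:141–172.

[Haber and Ruthotto, 2017] Haber, E. and Ruthotto, L. (2017). Stable architectures for deep neural networks. *Inverse Problems*, 34:014004.

[Hardy et al., 1952] Hardy, G. H., Littlewood, J. E., and Pólya, G. (1952). *Inequalities*, second edition. Cambridge University Press.

[Hernández and Zuazua, 2024] Hernández, M. and Zuazua, E. (2024). The cost of simultaneous controllability and regularized learning in deep ReLU networks. arXiv:2409.06555.

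[Huster et al., 2018] Huster, T., Chiang, C.-Y. J., and Chadha, R. (2018). Limitations of the Lipschitz constant as a defense against adversarial examples. In *ECML PKDD Workshops*.

[Loss and Sloane, 2010] Loss, M. and Sloane, C. (2010). Hardy inequalities for fractional integrals on general domains. *Journal of Functional Analysis*, 259:1369–1379.

[Musina and Nazarov, 2019] Musina, R. and Nazarov, A. I. (2019). A note on truncations in fractional Sobolev spaces. *Bulletin of Mathematical Sciences*, 9.

[Neumayer et al., 2023] Neumayer, S., Goujon, A., Bohra, P., and Unser, M. (2023). Approximation of Lipschitz functions using deep spline neural networks. *SIAM Journal on Mathematics of Data Science*, 5. arXiv:2204.06233.

[Oswald, 1992] Oswald, P. (1992). On the boundedness of the mapping $f\to|f|$ in Besov spaces. *Commentationes Mathematicae Universitatis Carolinae*, 33:57–66.

[Rahimi and Recht, 2007] Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. In *Advances in Neural Information Processing Systems*.

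[Ruiz-Balet and Zuazua, 2023] Ruiz-Balet, D. and Zuazua, E. (2023). Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65:735–773.

[Samko et al., 1993] Samko, S. G., Kilbas, A. A., and Marichev, O. I. (1993). *Fractional Integrals and Derivatives*. Gordon and Breach.

[Telgarsky, 2016] Telgarsky, M. (2016). Benefits of depth in neural networks. In *Conference on Learning Theory*.

[Vardi et al., 2022] Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. arXiv:2202.06233.
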